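# Tight Round–Approximation Trade-offs for Channel Allocation under Limited Broadcast Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much communication is needed to approximate two packing problems from broadcast systems, *Channel Allocation* and *Edge Partitioning*. There are $n$ topics, each with its own server, and every user requests at most $w$ topics, where $w\ge2$ is a constant. Suppose that each server can send $O(\log n)$ bits per round to all the others (the broadcast congested clique), and that local computation is unrestricted. We show that approximation ratio $\rho$ then takes $1+n^{w-1}/\rho^{2w-1}$ rounds for both problems, up to polylogarithmic factors in the ratio and in the rounds. The lower bound is unconditional.

In this model, the best ratio attainable in polylogarithmically many rounds therefore has exponent exactly $(w-1)/(2w-1)$. For graphs this is the exponent $1/3$ of the distributed algorithm of Gandhi, Khuller, Srinivasan and Wang. For Edge Partitioning of graphs and $n^{1/5}\le\rho\le n^{1/3}$, we attain the optimal trade-off using only broadcasts to neighbors and polynomial local computation. We also determine, up to polylogarithmic factors, the space needed by streaming algorithms for this graph problem that make polylogarithmically many passes and have ratio at most $n^{1/3}/\mathrm{polylog}\,n$.

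## 1 Introduction

This paper concerns packing problems in which objects save space by sharing their contents. A transmitter sends topics over several channels, and each user listens to one channel, which must carry everything that the user wants. Users with overlapping interests should share a channel. The difficulty in a distributed system is that no one sees all the overlaps, since the server of a topic knows only the requests that mention it. The same problem arises when the edges of a large graph are divided among machines so as to replicate few vertices [3, 11].

Gandhi, Khuller, Srinivasan and Wang [9] gave a distributed $O(n^{1/3})$-approximation for the graph version that runs in polylogarithmic time. They also called for a better understanding of how approximation interacts with locality. We ask whether their exponent is necessary, what replaces it for larger requests, and how much time a better ratio costs. We answer all three questions for servers with limited broadcast bandwidth.

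**Problems and Results.** An instance consists of $n$ topics, an integer $k$, and a family of distinct *requests*, each a nonempty set of at most $w$ topics. A solution assigns every request to a channel. The *load* of a channel is the size of the union of its requests.

* In Channel Allocation (CHA) there are $k$ channels, and the maximum load is minimized.
* In Edge Partitioning (EP) each channel takes at most $k$ requests, and the total load is minimized.

The servers are named $1,\dots,n$. Each knows $n$, $k$, and the requests containing its topic. At the end, the channel of each request must be output by the server of one of its topics. In every round, each server broadcasts one message of $O(\log n)$ bits.

* In the *clique model*, or broadcast congested clique [7], all servers hear the message.
* In the *neighbor model*, or broadcast CONGEST, the requests are the edges of a graph and only neighbors hear it.

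Throughout, $w\ge 2$ is fixed and $n$ is large. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$, and "w.h.p." means with probability $1-n^{-\Omega(1)}$. For $\rho\ge1$ put
$$R=\frac{n^{w-1}}{\rho^{2w-1}}.$$

Our main result holds for both CHA and EP in the clique model. With unrestricted local computation, ratio $\tilde O(\rho)$ is attainable in $\tilde O(1+R)$ rounds (Theorem 2.4). Conversely, once $R$ exceeds a fixed power of $\log n$, ratio $\rho$ requires $\tilde\Omega(R)$ rounds (Theorem 2.7). Polylogarithmically many rounds thus give exponent $1/3$ for $w=2$, exponent $2/5$ for $w=3$, and an exponent below $1/2$ for every $w$.

For EP on graphs and $n^{1/5}\le\rho\le n^{1/3}$, we obtain ratio $\tilde O(\rho)$ in $\tilde O(n/\rho^3)$ rounds of the neighbor model, with polynomial local computation (Theorem 3.4). The lower bound shows that this is optimal up to polylogarithmic factors. Theorem 3.5 gives the corresponding streaming bounds.

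The restriction on bandwidth, which is not imposed in [9], is essential. With unlimited messages and computation, one can solve EP optimally inside the clusters of $O(\log n)$ low-diameter decompositions of a graph, and so obtain ratio $O(\log n)$. We prove no round lower bound for the model in which a server may send a different message to each neighbor.

**Related Work.** Goldschmidt *et al.* [10] gave an $O(\sqrt k)$-approximation for EP on graphs. The sequential algorithms of [9] achieve $\tilde O(n^{(w-1)/(w+1)})$ for both problems. Better sequential ratios follow by greedy covering from algorithms that find a given number of edges on few vertices: $n^{3-2\sqrt2+\epsilon}$ for $w=2$ [6], and $\tilde O(n^{2/5})$ for $w=3$ [5]. These algorithms see the whole input, and our results do not improve their polynomial-time ratios. Streaming edge partitioners have been studied extensively, largely through experiments and average-case analysis [3, 4, 11]. We know of no earlier tight trade-off between the approximation ratio and rounds or space for either problem.

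Several of our tools are borrowed. Vertex splitting followed by random placement is from [9], and grid layouts are standard in parallel joins [1]. Fitting a short description to a sample is the Occam argument of [2]. The search for dense subgraphs in small neighborhoods follows Feige, Kortsarz and Peleg [8]. Distributed lower bounds based on the information contained in the output appear in [13, 14]. The main task in our lower bound is to show that every approximate solution, even a polynomially bad one, contains such information.

The proofs are collected in the Appendix.

## 2 Channel Allocation and Edge Partitioning in the Clique Model

Section 2.1 presents the algorithm, Section 2.2 analyzes it, and Section 2.3 gives the matching lower bound.

### 2.1 Algorithm

Let $B=\lceil R\rceil$ and $\ell=\lfloor w\lg n\rfloor+1$. The letter $C$ denotes a sufficiently large constant. For EP we assume $k\ge\ln^3 n$, since giving every request its own channel is a $k$-approximation.

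The algorithm maintains a public set $U$ of servers, initially all of them, and works in *phases*. At the start of a phase, each $v\in U$ forms a set $F_v$ containing its own *copy* of every request $e$ with $v\in e\subseteq U$. A copy leaves $F_v$ when it receives a tentative channel. The server is *finished* when $F_v$ is empty.

We perform *steps* until at least half of $U$ is finished. Each request inside $U$ that has a finished member then takes the channel chosen by its smallest finished member. The other tentative choices are dropped, and the finished servers leave $U$.

In a step, the servers first announce the sizes $|F_v|$. Among the $\ell$ ranges $[2^i,2^{i+1})$, choose the one that contains the most of these sizes. Let $F$ consist of the copies held by the corresponding servers, and let $f=|F|$. At least $|U|/(2\ell)$ servers take part, so
$$\text{each server holds at most } 4\ell f/|U| \text{ copies of } F. \tag{1}$$

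Put $\kappa=k$ for CHA and $\kappa=\lceil f/k\rceil$ for EP. The following procedure chooses sets of topics and *attaches* copies in $F$ to sets that contain them.

COVER$(\kappa,L)$

1. If $L\le\rho$, each server works alone. While some set of at most $L$ topics contains at least $f/(4\kappa L)$ of its unattached copies, it chooses that set and attaches those copies to it.
2. If $L>\rho$ and $\kappa L\ge B|U|$, cut $U$ into $\lceil |U|/(\rho L)\rceil$ blocks of at most $\lceil\rho L\rceil$ topics. Choose the union of every $w$-tuple of blocks.
3. If $L>\rho$ and $\kappa L<B|U|$, publish each copy independently with probability $q=\min\{1,CB|U|\ln n/f\}$. By exhaustive search, choose $\kappa$ sets of at most $L$ topics that together cover the most published copies, breaking ties by a fixed rule.

In case 1 the sets are *private*. In cases 2 and 3 they are *public*, and a copy is attached to the first set containing it, if there is one.

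Run COVER afresh for $L=1,2,4,\dots$ until the servers report that at least $f/4$ copies are attached. For CHA, deal the chosen sets to the $k$ channels in cyclic order. For EP, divide the copies attached to each set among new channels, as described in the proof of Lemma 2.2. This completes the step.

### 2.2 Analysis

Call $(\kappa,L)$ *valid* if some $\kappa$ sets of at most $L$ topics cover at least half of $F$.

**Lemma 2.1** *W.h.p., COVER$(\kappa,L)$ takes $\tilde O(B)$ rounds and chooses $J$ sets of at most $\Lambda$ topics each, where $\Lambda=O(\rho L)$ and $J\Lambda=O(\rho\kappa L)$. If the sets are public, then $J=O(B|U|)$. If $(\kappa,L)$ is valid, then w.h.p. at least $f/4$ copies are attached.*

**Lemma 2.2** *W.h.p., a step takes $\tilde O(B)$ rounds, respects the constraints of the problem, and increases the objective by $O(\rho\cdot\mathrm{OPT})$.*

**Lemma 2.3** *There are $O(\log^3n)$ steps.*

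Together these lemmas give the upper bound.

**Theorem 2.4** *For fixed $w\ge2$ and every $\rho\ge1$, both CHA and EP have algorithms in the clique model, with unrestricted local computation, that w.h.p. find an $O(\rho\log^3n)$-approximate solution in $\tilde O(1+n^{w-1}/\rho^{2w-1})$ rounds.*

### 2.3 Hardness of Approximation

The hard instance is a union of many small random *pieces*. Each topic belongs to about $r$ pieces, but its server cannot tell which of its requests come from which piece. We show that a cheap channel uses only $O(\log n)$ pieces at each topic, apart from a few requests. A cheap solution therefore sorts the requests of a typical server almost by piece, and this takes information.

For a positive integer $L$, let $M=20wL$, and let $N$ be the largest multiple of $M$ with $wN\le n$. Define
$$P=\lfloor (N/L^2)^w\rfloor,\qquad r=PL/N,\qquad \eta=1/(4w^2),\qquad m_0=\eta PL^2 .$$
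We assume that $N>0$ and $r\ge\ln^2n$. It follows that $N\ge n/(2w)$, $L\le\sqrt N$ and $P\ge\sqrt N$.

Take disjoint sets of topics $V_1,\dots,V_w$, each of size $N$. The remaining topics are unused. Each of the $P$ pieces has $L$ *slots* of each type $i\in\{1,\dots,w\}$. Make the following random choices independently.

* *Place* every slot of type $i$ at a uniformly random topic of $V_i$.
* In every piece, *draw* each of the $L^w$ tuples containing one slot of each type with probability $\pi=\eta L^{2-w}$.

A drawn tuple is a *pattern* if it shares at most one slot with every other drawn tuple. Each pattern yields a request, namely the topics at which its slots are placed. Equal requests are merged.

The patterns through a slot are otherwise disjoint. Hence a slot lies in at most $L$ patterns, and a piece has at most $L^2$ patterns. Using one channel per piece gives
$$\mathrm{OPT}\le wPL\ \text{ for EP with }k=L^2,\qquad \mathrm{OPT}\le wL\ \text{ for CHA with }k=P. \tag{2}$$

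Let $\Delta=\lceil(w+4)\ln n\rceil$.

**Lemma 2.5** *With probability $1-o(1)$, the following holds for every set $W$ of at most $wL^2$ topics. Each topic in $W$ can be given a list of at most $\Delta$ pieces so that all but $O(|W|\log^{w+1}n)$ patterns inside $W$ have their piece on the lists of all their topics.*

Divide every $V_i$ into $M$ fixed *groups* of equal size. The *view* of a group is the set of requests that meet it. A *strategy* for the group is any function that takes its view and a binary *advice* string, and proposes a channel for each request in the view.

**Lemma 2.6** *There is a constant $C_0=C_0(w)\ge1$ such that, for any fixed strategies, the following holds with probability $1-o(1)$. Give each group $X$ any advice string, of length $b_X$, possibly depending on the whole instance. Take any assignment with maximum load at most $wL^2$ and total load $Z$. Let $Y$ count the patterns whose request is assigned a channel that no group proposes for it. Then*
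$$Y+\sum_X b_X+C_0Z\ln^{w+1}n\ \ge\ m_0/5 .$$

There are only $O(L)$ groups, so we can afford to give each of them the entire transcript of an algorithm as advice.

**Theorem 2.7** *For every fixed $w\ge2$ there is a constant $c$ with the following property. Let $\rho\ge1$ and $R=n^{w-1}/\rho^{2w-1}\ge\ln^cn$. Any algorithm for CHA or EP in the clique model that is $\rho$-approximate with probability at least $1/2$ on every instance needs at least $R/\ln^cn$ rounds in the worst case. This holds with shared randomness and unrestricted local computation.*

## 3 Edge Partitioning with Requests of Size Two

The requests are now the edges of a simple graph $G$. We again assume $k\ge\ln^3n$. Note that $G$ has at most OPT non-isolated vertices.

### 3.1 An algorithm for the neighbor model

We need an unbalanced form of the splitting and random placement of [9].

**Lemma 3.1** *Let $E'$ be a set of at most $m'$ edges, each directed from a set of at most $x$ vertices to a set of at most $a$ vertices. Suppose that these vertices know $a,x,m'$ and their own edges in $E'$. After each broadcasts $O(\log^2n)$ bits, every edge of $E'$ has a channel known to both endpoints. W.h.p. the assignment is feasible, and it costs $O(a+x+\sqrt{axm'/k}\,\log n)$.*

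The algorithm runs through *levels* $d$, which are the powers of two in $[\rho,\sqrt k]$ in decreasing order. After the last level, each remaining edge receives its own channel. At level $d$, let $m$ be the initial number of unassigned edges; the servers need not know it. Put
$$\delta=d/\rho,\qquad \lambda=k/d^2,\qquad \mu=\min\{\lambda,\rho\},\qquad D=n\delta^2/k=n/(\lambda\rho^2).$$

**High degrees.** Call a vertex *high* if it has more than $D$ unassigned edges at the start of the level. We use the decomposition of Miller, Peng and Xu [12]. It partitions a graph into connected clusters, w.h.p. with spanning trees of depth $O(\log n)$, and cuts each edge with probability at most $1/2$. It is a breadth-first search with random starting times, so it takes $O(\log n)$ rounds of the neighbor model.

In each cluster, apply Lemma 3.1 to the unassigned internal edges that have a high endpoint, directing each away from a high endpoint. The three counts are computed over the cluster's tree. After $O(\log n)$ independent repetitions, w.h.p. the graph $G'$ of unassigned edges has maximum degree at most $D$. If $D<d$, the level ends.

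**Low degrees.** Otherwise we use the following procedure on $G'$.

SWEEP$(h,\sigma,\beta)$

1. Each non-isolated vertex becomes a *seed* independently with probability $\sigma$. Let $A_s$ be the ball of radius $h$ around seed $s$. Each vertex learns and broadcasts the seeds whose balls contain it.
2. Each vertex $v$ starts with all its edges unmarked. While at least $\beta$ of its unmarked edges lead into some $A_s$, it marks them with $s$ and appends $s$ to its list.
3. Each vertex broadcasts its list. A neighbor $u$ of $v$ recovers the mark that $v$ put on $uv$: it is the first $s$ on the list with $u\in A_s$, if any.

Run SWEEP$\big(1,\ C\ln n/d,\ d/(\mu\ln n)\big)$. If $\lambda>\rho$, also run SWEEP$\big(2,\ C\ln n/(\rho d),\ \rho d/(\lambda\ln n)\big)$ on the same graph $G'$. An edge with several marks keeps one of them by a fixed rule. For every sweep and seed $s$, apply Lemma 3.1 to the edges with that mark, directed from the marking vertex into $A_s$.

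In the next two lemmas, assume $n^{1/5}\le\rho\le n^{1/3}$.

**Lemma 3.2** *W.h.p., level $d$ takes $\tilde O(n/\rho^3)$ rounds and costs $\tilde O(\mathrm{OPT}+m/\delta)$.*

**Lemma 3.3** *W.h.p., level $d$ leaves $O(d\cdot\mathrm{OPT})$ edges unassigned.*

**Theorem 3.4** *For $n^{1/5}\le\rho\le n^{1/3}$, EP on graphs has an algorithm in the neighbor model, with polynomial local computation, that w.h.p. finds an $\tilde O(\rho)$-approximate solution in $\tilde O(n/\rho^3)$ rounds.*

The clique model simulates the neighbor model, so Theorem 2.7 shows that this trade-off is optimal up to polylogarithmic factors.

### 3.2 Streaming

A streaming algorithm makes $p$ passes over the edges, which come in an arbitrary fixed order, and has $s$ bits of memory. It writes every edge once, together with its channel, to a write-only output. It may write them in any order.

**Theorem 3.5** *For EP on graphs, ratio $O(\rho\log^3n)$ is attainable w.h.p. with polylogarithmically many passes, $\tilde O(n+n^2/\rho^3)$ bits of memory and unrestricted computation. If $n/\rho^3\ge\ln^cn$, then every streaming algorithm that is $\rho$-approximate with probability at least $1/2$ has $ps=\tilde\Omega(n^2/\rho^3)$.*

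## 4 Appendix

Besides the usual Chernoff bounds, we use the following form. If $S$ is a sum of independent random variables with values in $[0,b]$, then $\mathbf E[e^{S/b}]\le e^{(e-1)\mathbf E[S]/b}$. Hence
$$\Pr[S>2\mathbf E[S]+bx]\le e^{-x}. \tag{3}$$
In the algorithms, constants are chosen so that union bounds over polynomially many events apply.

### Proof of Lemma 2.1

*Case 1.* Here $\Lambda=L$ and $J\le4\kappa L\le4\kappa\rho$. Suppose that $W_1,\dots,W_\kappa$ witness validity. For each $j$ and each $v\in W_j$, fewer than $f/(4\kappa L)$ copies held by $v$ inside $W_j$ remain unattached. There are at most $\kappa L$ such pairs $(j,v)$. So at least $f/2-f/4$ copies are attached.

*Case 2.* Every copy is attached, and $\Lambda=w\lceil\rho L\rceil$. If there is only one block, then $J=1$. Otherwise, since $L>\rho$,
$$J\le\Big(\frac{2|U|}{\rho L}\Big)^w\le 2^w\,\frac{|U|}{L}\cdot\frac{n^{w-1}}{\rho^{2w-1}}\le 2^w\,\frac{B|U|}{L}\le2^w\min\{\kappa,B|U|\}.$$

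*Case 3.* Here $\Lambda=L$ and $J=\kappa\le B|U|$. By (1), w.h.p. every server publishes $O(B\ell\log n)$ copies. Suppose that $(\kappa,L)$ is valid. If $q=1$, the claim is immediate.

Otherwise $qf=CB|U|\ln n$. Except with probability $e^{-\Omega(qf)}$, the witnessing family covers more than $3qf/8$ published copies. A fixed family that covers fewer than $f/4$ copies of $F$ does so with probability only $e^{-\Omega(qf)}$. There are at most $(n+1)^{\kappa L}\le(n+1)^{B|U|}$ families. For large $C$, a union bound shows that the chosen family covers at least $f/4$ copies. ■

### Proof of Lemma 2.2

Increasing $L$ preserves validity, and $(\kappa,n)$ is valid. So there are $O(\log n)$ calls to COVER. Private sets can be numbered consecutively once each server announces how many it has.

*CHA.* The pair $(k,\mathrm{OPT})$ is valid, so the search stops with $L\le2\,\mathrm{OPT}$. Every load grows by at most $\lceil J/k\rceil\Lambda=O(\rho L)$.

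*EP.* Each request has at most $w$ copies. Hence $F$ has a partition into parts of at most $k$ copies whose total load $Q$ satisfies $\kappa\le Q\le w\,\mathrm{OPT}$.

We claim that $(\kappa,L)$ is valid whenever $L\ge5Q/\kappa$. This is clear for $\kappa=1$. For $\kappa\ge2$ we have $\kappa k<2f$. Fewer than $\kappa/4$ parts have load above $4Q/\kappa$, and together they contain fewer than $f/2$ copies. Put the other parts one at a time into the currently lightest of $\kappa$ bins. Each bin ends with total load at most $Q/\kappa+4Q/\kappa$, which proves the claim. The search therefore stops with $\kappa L\le10Q$.

It remains to divide the attached copies among at most $J+10\kappa$ feasible channels, each contained in one chosen set. These cost at most $(J+10\kappa)\Lambda=O(\rho\kappa L)=O(\rho\,\mathrm{OPT})$.

For a private set, its server cuts the attached copies into batches of size at most $k$. This uses at most $J+\kappa$ channels in total.

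For public sets, let $f_j$ be the number of copies attached to set $j$. Publish a fresh sample of $F$ at rate $q'=\min\{1,CJ\ln n/f\}$. By (1) and $J=O(B|U|)$, this takes $\tilde O(B)$ rounds. If $s_j$ sampled copies are attached to set $j$, put $\hat f_j=2s_j/q'+f/J$.

W.h.p. $\hat f_j\ge f_j$ for every $j$. This is trivial if $f_j\le f/J$ or $q'=1$, and otherwise it follows from $\mathbf E[s_j]\ge C\ln n$. Also $\sum_j\hat f_j\le5f$ w.h.p. Give set $j$ exactly $\lceil2\hat f_j/k\rceil$ channels, and let each attached copy choose one of them at random. There are at most $J+10\kappa$ channels. Each expects at most $k/2$ copies, and so overflows with probability at most $e^{-k/6}$. ■

### Proof of Lemma 2.3

Every phase at least halves $|U|$, so there are $O(\log n)$ phases. Within a phase, let $\Psi$ be the sum of $1+\ln|F_v|$ over the unfinished servers. Initially $\Psi=O(|U|\log n)$. A server that loses a fraction $x$ of its copies lowers $\Psi$ by at least $x$. A step removes at least $f/4$ copies, so by (1) it lowers $\Psi$ by at least $|U|/(16\ell)$. A phase therefore has $O(\log^2n)$ steps. ■

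### Proof of Lemma 2.5

*Charging slots.* Let $I$ be a nonempty set of at most $(N/L)\ln n$ pieces, and let $T$ be a nonempty set of topics. The expected number of slots of $I$ placed in $T$ is at most $|I|L|T|/N\le|T|\ln n$. By (3), the actual number exceeds $\Delta(|I|+|T|)$ with probability at most $n^{2|T|-(w+4)(|I|+|T|)}$. There are at most $n^{w|I|+|T|}$ pairs $(I,T)$ of given sizes. So with probability $1-o(1)$, no pair exceeds this bound.

By Hall's theorem, for every such $I$ we can then *charge* each slot of $I$ either to its piece or to its topic, so that no piece or topic receives more than $\Delta$ charges.

*Heavy pieces.* Fix $W$ with $|W|=t$, where $1\le t\le wL^2$. Put $a=tL/N$ and $h=7a+(w+1)\ln n$. Let $y_{ji}$ count the slots of type $i$ in piece $j$ that are placed in $W$. These are independent binomial variables with means at most $a$. Set $y'_{ji}=y_{ji}$ if $y_{ji}>h$, and $y'_{ji}=0$ otherwise. Then
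$$\mathbf E[e^{y'_{ji}}]\le1+e^{-h}\,\mathbf E[e^{2y_{ji}}]\le1+e^{7a-h}=1+n^{-w-1}.$$
There are $wP\le n^w$ variables. By Markov's inequality, except with probability $en^{-3t}$,
$$\sum_{j,i}y'_{ji}\le3t\ln n. \tag{4}$$

Call piece $j$ *heavy* if some $y_{ji}$ exceeds $h$, and *light* otherwise. By (4), there are at most $3t\ln n/(7a)\le(N/L)\ln n$ heavy pieces. Charge their slots as above. Let the list of a topic consist of the pieces of the slots charged to it.

Consider a pattern inside $W$ from a heavy piece $j$, and suppose that $j$ is missing from the list of one of its topics. The pattern then passes through one of the at most $\Delta$ slots charged to $j$. The patterns through a slot are otherwise disjoint, so at most $\max_i y_{ji}\le\sum_i y'_{ji}$ of them lie inside $W$. By (4), heavy pieces contribute at most $3\Delta t\ln n$ exceptions.

*Light pieces.* We count all their patterns inside $W$ as exceptions. Put $g_j=\pi\prod_i y_{ji}$ if $j$ is light, and $g_j=0$ otherwise. By the choice of $P$,
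$$\pi Pa^w=\eta PL^2(t/N)^w\le L^2(t/L^2)^w=O(t).$$
If $a\ge\ln n$, then $h=O(a)$, and so $\sum_jg_j\le\pi Ph^w=O(t)$.

If $a<\ln n$, then $h=O(\log n)$. The $g_j$ are independent, lie in $[0,h^w]$, and have total mean at most $\pi Pa^w$. By (3), $\sum_jg_j=O(t\log^{w+1}n)$ except with probability $n^{-3t}$.

Given the placement, the number of drawn tuples inside $W$ from light pieces is a sum of independent indicators with mean $\sum_jg_j$. By (3) again, it is $O(t\log^{w+1}n)$ except with further probability $n^{-3t}$.

A union bound over the at most $n^t$ sets $W$ of each size $t$ completes the proof. ■

### Proof of Lemma 2.6

*Hidden patterns.* Call a slot *lonely* if no other slot of its piece is placed in the same group. For a topic $u$, let $E_u$ be the set of patterns through lonely slots placed at $u$. Call $u$ *rich* if
$$|E_u|\ge D_0:=\frac{m_0}{4wN}=\frac{\eta rL}{4w}.$$
A pattern is *hidden* if all its slots are lonely and all its topics are rich.

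A given tuple is a pattern with $w$ lonely slots with probability at least
$$\pi\Big(1-\binom w2\eta\Big)\Big(1-\frac{wL}{M}\Big)>\frac{3\pi}4 .$$
The numbers of such patterns in different pieces are independent and at most $L^2$. Since $P\to\infty$, Chebyshev's inequality shows that there are at least $m_0/2$ of them with probability $1-o(1)$. At most $wND_0=m_0/4$ of them contain a topic that is not rich. Thus at least $m_0/4$ patterns are hidden.

*What a group knows.* Fix a group $X\subseteq V_i$. Condition on the patterns, on the placement of all slots of type $i$, and on the placement of all slots of those pieces that have two or more slots in $X$. This fixes the sets $E_u$ for $u\in X$. It also fixes the requests yielded by all other patterns that meet $X$.

A piece has at most one lonely slot in $X$. Hence $\sum_{u\in X}|E_u|\le PL$. Moreover, the patterns in these sets have pairwise disjoint slots outside type $i$, and none of those slots has been placed yet. Their $(w-1)$-tuples of remaining topics are therefore independent and identically distributed.

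For each $u\in X$, arrange $E_u$ in an independent uniformly random order. Reveal the tuple of topics at each *position* of each order, but not which pattern occupies it. The revealed data determine the view of $X$, and they are independent of the orders. Condition on these data too. For a fixed advice string, every position now has a fixed proposed channel, while the orders remain independent and uniform.

*Guessing pieces.* Fix an advice string. A *guess of size $z$* consists of $z$ pairs $(u,c)$, each being the topic and the proposed channel of some position, together with a list of at most $\Delta$ pieces for each pair. The number of such guesses is at most
$$\big(PL(P+1)^\Delta\big)^z\le2^{\gamma z},\qquad\text{where }\gamma=w(\Delta+1)\lg n .$$

A position of a rich topic is a *hit* if its pair belongs to the guess and its pattern comes from a piece on that pair's list. At most $\Delta L$ patterns of $E_u$ would make a given position of $u$ a hit. We have $x(x-1)\cdots(x-j+1)\ge(x/e)^j$ for integers $1\le j\le x$. It follows that any $j$ given positions are all hits with probability at most $\theta^j$, where $\theta=e\Delta L/D_0$.

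Put $j_0=4ePL\theta=\Theta(N\log n)$. For every integer $j\ge j_0$,
$$\Pr[\text{at least }j\text{ hits}]\le\binom{PL}{j}\theta^j\le4^{-j}.$$
Take $j=\lceil j_0+b+\gamma z\rceil$, and sum over all advice strings of each length $b$ and all guesses of each size $z$. The sum is at most $4\cdot4^{-j_0}$. Consequently, with probability $1-o(1)$, the following holds in all $wM$ groups:
$$\text{with }b\text{ bits of advice, every guess of size }z\text{ has at most }j_0+b+\gamma z\text{ hits.} \tag{5}$$

*A cheap solution gives good guesses.* Take any advice and assignment as in the statement. Apply Lemma 2.5 to the topic set $W_c$ of every channel $c$. For a group $X$, form the guess consisting of all pairs $(u,c)$ that occur at its positions and satisfy $u\in W_c$. Give $(u,c)$ the list of $u$ in $W_c$. The sizes of these guesses sum to at most $Z$.

Consider a hidden pattern whose request is assigned to $c$. It is counted by $Y$, or it is an exception for $W_c$, or it is a hit in a group that proposed $c$ for it. By (5),
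$$m_0/4\le Y+O(Z\log^{w+1}n)+wMj_0+\sum_Xb_X+\gamma Z .$$
Here $\gamma=O(\log^2n)$. Also $wMj_0=O(LN\log n)=o(m_0)$, because $m_0=\eta rNL$ and $r\ge\ln^2n$. The lemma follows. ■

### Proof of Theorem 2.7

Take $c=(w+1)(2w-1)+3$ and $L=\lceil(10C_0w/\eta)\,\rho\ln^{w+1}n\rceil$. Then $N>0$ and
$$r=\Theta\big(n^{w-1}/L^{2w-1}\big)=\Theta\big(R/\ln^{c-3}n\big)\ge\ln^2n,$$
so the construction applies.

Choose $k$ as in (2). For either problem, a $\rho$-approximate solution has total load $Z\le\rho wPL$. Its maximum load is at most $wL^2$: for EP because $k=L^2$, and for CHA because $\rho\le L$. The choice of $L$ gives $C_0Z\ln^{w+1}n\le m_0/10$. So the conclusion of Lemma 2.6 becomes
$$Y+\sum_Xb_X\ge m_0/10. \tag{6}$$

Fix all random bits of the algorithm so that it succeeds on the random instance with probability at least $1/2$. The output of a server is now a function of its requests and of the transcript. Let the strategy of a group read its advice as a transcript and propose what its servers would output, with arbitrary proposals for the other requests.

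On some instance the algorithm succeeds and the conclusion of Lemma 2.6 holds. Give every group the true transcript, say of length $S$. Then $Y=0$, and (6) yields
$$S\ge\frac{m_0}{10wM}=\Omega(rn).$$
A round contributes $O(n\log n)$ bits. The number of rounds is thus $\Omega(r/\log n)$, which is at least $R/\ln^cn$ for large $n$. ■

### Proof of Lemma 3.1

We may assume $1\le m'\le ax$. Put $H=\sqrt{axm'/k}$, so that $H\ge m'/k$. The channels are the cells of a grid with $p=\lceil CH\ln n/x\rceil$ rows and $q=\lceil CH\ln n/a\rceil$ columns.

A vertex that is the head of $g$ edges makes $\lceil ga/m'\rceil$ clones. It sends each of these edges to a random clone, and each clone to a random row. A vertex that is the tail of $g$ edges does the same with $\lceil gx/m'\rceil$ clones and with columns. This determines a cell for every edge. There are at most $2a$ head clones and $2x$ tail clones, so the cost is at most $2aq+2xp=O(a+x+H\log n)$.

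For feasibility we apply (3) in three stages. First, w.h.p. head clones have degree at most $\alpha=O(m'/a+\log n)$, and tail clones have degree at most $\xi=O(m'/x+\log n)$. Next choose the rows. W.h.p. each row receives $O(m'/p+\alpha\log n)$ edges, of which $O(\xi/p+\log n)$ belong to any one tail clone. Finally choose the columns. W.h.p. the number of edges in each cell is
$$O\Big(\frac{m'}{pq}+\frac{\alpha\log n}{q}+\frac{\xi\log n}{p}+\log^2n\Big)=O(k/C+\log^2n),$$
which is at most $k$.

These stages use only tail bounds of the form $S=O(\mathbf E[S]+b\log n)$ w.h.p. Such bounds also hold for $O(\log n)$-wise independent variables [15]. Each vertex can therefore make its choices with hash functions described by $O(\log^2n)$ bits. It broadcasts these functions and its numbers of clones, from which its neighbors compute the cells of the shared edges. ■

### Proof of Lemma 3.2

*High degrees.* There are at most $2m/D$ high vertices. In one repetition, the clusters that contain edges are disjoint sets of non-isolated vertices. By Lemma 3.1 and the Cauchy–Schwarz inequality, the repetition costs
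$$\tilde O\Big(\mathrm{OPT}+\sqrt{n\cdot(2m/D)\cdot m/k}\Big)=\tilde O(\mathrm{OPT}+m/\delta).$$
All repetitions together take polylogarithmically many rounds.

*Parameters of the sweeps.* We have $\lambda\ge1$ and $d\ge\rho$. The sweeps run only if $D\ge d$. Using $n\le\rho^5$, we obtain
$$\lambda\le n/\rho^3\le\rho^2,\qquad D\le\rho^3,\qquad\text{and}\qquad D\le n/\rho^3\le\rho^2\ \text{ if }\lambda>\rho .$$
Both sweeps therefore satisfy
$$\sigma D^{h-1}=\tilde O(1/\delta),\qquad 1/\beta=\tilde O(1/\delta),\qquad \delta^2D^h/(\beta k)\le\ln n. \tag{7}$$
For the last inequality, its left side equals $D\mu\ln n/(d\lambda\rho^2)$ when $h=1$, and $D^2\ln n/(\rho^3d)$ when $h=2$.

*Cost of a sweep.* Let $a_s=|A_s|$, which is at most $2D^h$. Let $x_s$ count the vertices that list $s$, and let $m_s$ count the edges that keep the mark $s$. W.h.p. a vertex $v$ lies in $O(\sigma\deg(v)D^{h-1}+\log n)$ balls. It lists at most $\deg(v)/\beta$ seeds. By (7),
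$$\sum_s(a_s+x_s)=\tilde O(\mathrm{OPT}+m/\delta).$$
By Cauchy–Schwarz and (7),
$$\sum_s\sqrt{a_sx_sm_s/k}\le\sqrt{(2D^h/k)\cdot(2m/\beta)\cdot m}=\tilde O(m/\delta).$$
Lemma 3.1 now gives the claimed cost.

*Rounds of a sweep.* Say that $v$ is *involved* with $s$ if it lies in $A_s$ or lists $s$. In the first sweep, each vertex is involved with $\tilde O(1+D\mu/d)$ seeds, and $D\mu/d\le n/\rho^3$. In the second sweep it is involved with $\tilde O(1+D/\delta)$ seeds, and $D/\delta\le n/\rho^3$.

The vertices involved with $s$ form a tree of depth at most $h+1$, in which each announces a parent nearer to $s$. The numbers $a_s,x_s,m_s$ are summed up this tree and then sent down. Discovering the balls, announcing the lists, counting, and applying Lemma 3.1 require a vertex to broadcast $O(\log^2n)$ bits for each seed with which it is involved. These operations form a constant number of stages, each run for all seeds together. A sweep thus takes $\tilde O(n/\rho^3)$ rounds. ■

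### Proof of Lemma 3.3

If $D<d$, then $G'$ has at most $d\cdot\mathrm{OPT}$ edges. Otherwise, restrict each channel of an optimal solution to $G'$. Within each channel, repeatedly delete vertices of degree less than $d$. This discards at most $d\cdot\mathrm{OPT}$ edges in total. Each remaining graph $K$ has minimum degree at least $d$, and hence at most $2k/d=2\lambda d$ vertices. It suffices to show that $O(d|V(K)|)$ edges of $K$ receive no mark.

Call a vertex of $K$ *narrow* if its ball of radius two in $K$ has at most $2\mu d$ vertices, and *wide* otherwise.

W.h.p. every vertex of $K$ has a neighbor in $K$ that is a seed of the first sweep. Also w.h.p., the ball of radius two in $K$ around any narrow vertex contains $O(\mu\log n)$ such seeds. So the neighbors in $K$ of a narrow vertex $v$ are covered by $O(\mu\log n)$ sets $A_s$. Since $v$ leaves fewer than $d/(\mu\ln n)$ edges into each set unmarked, it has $O(d)$ unmarked edges in $K$.

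Wide vertices exist only if $\lambda>\rho$. In that case $\mu=\rho$ and the second sweep is run. W.h.p. every wide vertex is within distance two in $K$ of a seed of this sweep, and $K$ contains $O((\lambda/\rho)\log n)$ such seeds. Any vertex leaves fewer than $\rho d/(\lambda\ln n)$ edges into each of their balls unmarked. It therefore has $O(d)$ unmarked edges leading to wide vertices of $K$.

Every edge of $K$ has a narrow endpoint or leads to a wide vertex, which proves the claim. ■

### Proof of Theorem 3.4

A channel with $j\le k$ edges has load at least $\sqrt j\ge j/\sqrt k$. So $G$ has at most $\sqrt k\cdot\mathrm{OPT}$ edges. Together with Lemma 3.3, this gives $m=O(d\cdot\mathrm{OPT})$ at the start of every level. By Lemma 3.2, each of the $O(\log n)$ levels costs $\tilde O(\rho\,\mathrm{OPT})$ and takes $\tilde O(n/\rho^3)$ rounds. (We may assume $k\le n^2$.)

At the end, $O(\rho\,\mathrm{OPT})$ edges remain. This is also true when there are no levels, since then $\sqrt k<2\rho$. Each remaining edge costs two. All local computations take polynomial time. ■

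### Proof of Theorem 3.5

*Upper bound.* We simulate the algorithm of Section 2.1, with the following test in place of case 1 of COVER. If $L\le\rho$ and $f\le2\kappa\rho L$, give every copy in $F$ its own channel, at cost $O(\rho\kappa L)$. If $L\le\rho$ and the test fails, go on to the next $L$. A set of $L$ vertices contains at most $L^2$ copies, so every valid pair with $L\le\rho$ passes the test. The analysis is otherwise unchanged.

All choices are now public, except for the random division of copies among the channels of a set, which we postpone. The public data from all steps occupy $\tilde O(nB)$ bits. Given an edge, these data determine the status of each of its copies. Each collection of counts, and each sample, can therefore be obtained in one pass. A last pass makes the postponed choices and writes the output.

*Lower bound.* Use the instance from the proof of Theorem 2.7 with $w=2$, and fix the random bits as before. Present the edges in $M$ segments, one for each group $X\subseteq V_1$, each in lexicographic order.

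Everything written during segment $X$, over all passes, is a function of the view of $X$ and of the $p$ memory states on entering the segment. Treat these states as $ps$ bits of advice. Let $X$ propose the channels so written for its own edges, and arbitrary channels for the rest of its view. Groups in $V_2$ receive no advice. Then $Y$ is at most the number of patterns whose edge is written outside its own segment.

Call a pair of topics *simple* if exactly one tuple of slots, drawn or not, is placed on it. A given tuple shares its pair with another tuple with probability at most $2L/N+PL^2/N^2=o(1)$. By Markov's inequality, with probability $1-o(1)$ only $o(m_0)$ patterns lie on pairs that are not simple.

Fix $X$, and condition on the placement and on which tuples meeting $X$ are drawn. For a fixed advice string, the pairs written during segment $X$ are now fixed. Each simple pair among them that avoids $X$ is an edge independently with probability $\eta<1/2$. Take a union bound over the $2^{ps}$ advice strings. Except with probability $1/n$, no correct execution writes $ps+\lg n$ or more such pairs during segment $X$.

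There are $M=O(\sqrt n)$ segments. So with probability $1-o(1)$, a correct execution has $Y\le o(m_0)+M(ps+\lg n)$. By (6),
$$M(2ps+\lg n)\ge(1/10-o(1))\,m_0 .$$
Hence $ps=\Omega(rn)=\tilde\Omega(n^2/\rho^3)$. ■
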